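\documentclass[conference,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tp}{^{\intercal}}
\newcommand{\Ab}{\overline{A}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}
\title{Range Conditions for Closed-Loop Nash Strategies in\\
All-Against-One Linear-Quadratic Differential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an All-Against-One (AAO) linear-quadratic differential game, a group of players tries to keep the state small while one opponent, whose state weights are negative, tries to make it large. The closed-loop Nash strategies come from coupled Riccati equations. The known explicit existence criterion requires diagonal data and an opponent weaker than the group. We remove both requirements. We consider games without cross control weights in which the group's state weights at the final time add up to a positive definite matrix. For constant data, we prove that the equations are solvable for all such weights, on any given horizon, if and only if the opponent's input range lies in the intersection of the input ranges of the other players. If the group plays as a team, the intersection is replaced by the sum. When, in addition, the team can control the system and its running and terminal weights are positive definite, the state decays at an exponential rate independent of the horizon, however strong the opponent is. For a non-cooperating group with positive definite terminal weights, the sum condition suffices under a bound on the opponent's running weight. An example shows that such a bound cannot be omitted.
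\end{abstract}

\section{Introduction}
A system run by several decision makers may contain one who works against the rest. Pursuit of one evader by several pursuers is the standard instance. Before asking whether the group prevails, one needs to know that equilibrium strategies exist over the whole duration of the conflict. It is natural to expect this to require a sufficiently weak opponent. We show that an opponent of any strength can be accommodated, provided that it acts in suitable directions.

Consider the $M$-player Linear Quadratic Differential (LQD) game of Starr and Ho \cite{starr}, with $M\ge2$, state $x\in\mathbb R^n$, dynamics
\begin{equation}\label{eq:sys}
\dot x=Ax+\sum_{j=1}^M B_ju_j,\qquad x(t_0)=x_0,
\end{equation}
and costs
\begin{equation}\label{eq:cost}
J_i=\frac12x\tp(t_f)S_{if}x(t_f)+\frac12\int_{t_0}^{t_f}\big[x\tp Q_ix+u_i\tp R_iu_i\big]dt .
\end{equation}
All weights are symmetric and $R_i>0$. The matrices $A,B_i,Q_i,R_i,R_i^{-1}$ are bounded, piecewise continuous, and continuous at $t_f$. We put $H_i=B_iR_i^{-1}B_i\tp$. Player 1 is the \emph{opponent} and $G=\{2,\dots,M\}$ is the \emph{group}. The game is All-Against-One (AAO) if
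\[
S_{1f}\le0,\quad Q_1\le0,\qquad S_{if}\ge0,\quad Q_i\ge0\quad(i\in G).
\]
This class was introduced by Talebi, Simaan and Qu \cite{tsq}, who take $S_{1f}$ and $Q_1$ negative definite. Writing $Q_{if}$ for the value of $Q_i$ at $t_f$, we call the weights \emph{nondegenerate} if
\begin{equation}\label{eq:nd}
\sum_{i\in G}(S_{if}+Q_{if})>0 .
\end{equation}

For standard LQD games, sufficient conditions for solvability of the coupled Riccati equations were obtained from norm estimates in \cite{pc} and from comparison arguments in \cite{fja,book}. More recent global results \cite{cr,red} treat games in which each player steers its own block of the state, under structural, monotonicity or scaling assumptions aimed at large populations. The closest result to ours is \cite[Theorem 2]{tsq}, which adapts the comparison method to AAO games. Its explicit form \cite[Corollary 2.1]{tsq} assumes that all the data are diagonal and that
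\begin{equation}\label{eq:old}
H_1\le H_i\ \ (i\in G),\qquad \sum_{i=1}^MQ_i>0,\qquad\sum_{i=1}^MS_{if}>0 .
\end{equation}

In this paper we prove existence on every horizon for nondegenerate weights whenever $H_1\le\kappa H_i$, $i\in G$, for \emph{some} constant $\kappa$. The data may be non-diagonal and time-varying, and the opponent's weights may be arbitrarily large. For constant data this is a matching condition of the kind used in robust control \cite{cl}, and it is also necessary for solvability with all nondegenerate weights. Section \ref{sec:main} proves these statements. It also gives a horizon-independent decay estimate for groups with a common controllable input range and positive definite total weights. Section \ref{sec:options} compares the conditions for a team and for a non-cooperating group. Section \ref{sec:ex} contains two examples, and Section \ref{sec:concl} concludes.

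\subsection{Notation}
The Euclidean and spectral norms are written $\norm\cdot$, and the Frobenius norm $\norm\cdot_F$. The column space of $B$ is $\ran B$. We write $\mathbf e_i$ for the standard basis vectors, $\mathbf 1_m$ for the vector of $m$ ones, and $\otimes$ for the Kronecker product. Let $T=t_f-t_0>0$. In the proofs, matrices are functions of the time-to-go $\tau=t_f-t\in[0,T]$ unless stated otherwise. A prime denotes $d/d\tau$, and differential relations hold almost everywhere.

\section{Solvability of the Closed-loop Nash Equations in AAO LQD Games}\label{sec:main}
The coupled Riccati equations of the game are \cite{starr}
\begin{equation}\label{eq:ric}
\dot S_i+\Ab\tp S_i+S_i\Ab+Q_i+S_iH_iS_i=0,\qquad S_i|_{t=t_f}=S_{if},\qquad \Ab=A-\sum_{j=1}^MH_jS_j .
\end{equation}
A solution on $[t_0,t_f]$ yields the closed-loop Nash strategies $u_i^*=-R_i^{-1}B_i\tp S_ix$, whatever the signs of the state weights. Indeed, when the other players use these feedback laws, completing the square gives
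\[
2J_i=x_0\tp S_i|_{t=t_0}x_0+\int_{t_0}^{t_f}(u_i-u_i^*)\tp R_i(u_i-u_i^*)\,dt .
\]
The equations are polynomial in the unknowns, so they have a unique maximal solution, which is symmetric. It covers $[t_0,t_f]$ unless it becomes unbounded. The estimates below are made on its interval of existence. Put
\[
W=-S_1,\qquad \Sigma=\sum_{i\in G}S_i,\qquad Q_G=\sum_{i\in G}Q_i,\qquad U=\sum_{i\in G}S_iH_iS_i,
\]
and, for a symmetric matrix function $X$, let $\cD X=X'-\Ab\tp X-X\Ab$. Then
\begin{equation}\label{eq:D}
\cD S_i=Q_i+S_iH_iS_i,\qquad \cD\Sigma=Q_G+U,\qquad \cD W=-Q_1-WH_1W .
\end{equation}
Define $\Psi$ by $\partial_s\Psi(r,s)=\Psi(r,s)\Ab(s)$ and $\Psi(r,r)=I$. Variation of constants gives
\begin{equation}\label{eq:voc}
X(s)=\Psi(\tau,s)\tp X(\tau)\Psi(\tau,s)+\int_\tau^s\Psi(r,s)\tp(\cD X)(r)\Psi(r,s)\,dr .
\end{equation}
In particular, $X(0)\ge0$ and $\cD X\ge0$ imply $X\ge0$.

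\subsection{Signs of AAO Solutions}
We begin with a slight extension of \cite[Theorem 1]{tsq}.

\begin{lemma}\label{lem:sign}
In an AAO game the following hold.
\begin{enumerate}
\item[(a)] $W\ge0$ and $S_i\ge0$ for $i\in G$. If $S_{1f}<0$, then $W>0$.
\item[(b)] If $S_{if}=0$ and $Q_i\equiv0$, then $S_i\equiv0$.
\item[(c)] If $\mathcal I\subseteq G$ and $\sum_{i\in\mathcal I}(S_{if}+Q_{if})>0$, then $\sum_{i\in\mathcal I}S_i(\tau)>0$ for $\tau>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $F_i=\Ab+\frac12H_iS_i$ we have $S_i'=F_i\tp S_i+S_iF_i+Q_i$. Formula \eqref{eq:voc}, with $F_i$ in place of $\Ab$, gives (a) and (b).

For (c), let $X=\sum_{i\in\mathcal I}S_i$, suppose $v\tp X(\tau)v=0$, and put $w(r)=\Psi(r,\tau)v$. By \eqref{eq:voc}, $w(0)\tp X(0)w(0)=0$ and $\sum_{i\in\mathcal I}w\tp Q_iw=0$ almost everywhere on $[0,\tau]$. By continuity the last equality also holds at $r=0$. The hypothesis gives $w(0)=0$, so $v=0$.
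\end{proof}

\subsection{Existence of AAO Solutions on Every Horizon}
Our plan is to bound $\Sigma$ from below and its determinant from above. When $\Sigma>0$, write $Z=\Sigma^{-1}$ and define the nonnegative scalars
\begin{gather*}
a=\sum_{i\in G}\tr(H_iS_i),\qquad b=\tr(H_1W),\qquad \phi=\tr\big(Z(I+W)\big),\\
\eta_1=\tr(H_1WZW),\qquad \eta_G=\tr(UZWZ).
\end{gather*}
Since $\tr\Ab=\tr A-a+b$, the quantity $b$ is the rate at which the opponent expands volume. Two lemmas will show that it is integrable. Let
\[
c=\sup\big(2\norm A+2\norm{H_1}+\norm{Q_1}\big),\qquad h=\sup\sum_{i\in G}\tr H_i ,
\]
with suprema over the horizon.

\begin{lemma}\label{lem:key}
In an AAO game with $\Sigma(0)>0$,
\begin{align}
\phi'&\le c\tr Z+h-\tr(ZQ_GZ)-\tfrac12\eta_1-\eta_G,\label{eq:phi}\\
(\ln\det\Sigma)'&=2\tr A+\tr(ZQ_G)+2b-2a+\tr(ZU),\qquad \tr(ZU)\le a.\label{eq:det}
\end{align}
Moreover, with $\Phi=(\phi(0)+hT)e^{cT}$,
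\begin{gather}
\phi(\tau)+\int_0^\tau\big(\tfrac12\eta_1+\eta_G\big)\le\Phi,\label{eq:int}\\
\Sigma\ge\Phi^{-1}I,\qquad W\le\Phi\Sigma,\qquad\norm\Sigma\le\Phi^{n-1}\det\Sigma.\label{eq:reduce}
\end{gather}
\end{lemma}
\begin{proof}
Lemma \ref{lem:sign} gives $\Sigma>0$ throughout. For $X>0$ and symmetric $Y$, direct differentiation shows that
\begin{align}
(\ln\det X)'&=2\tr\Ab+\tr(X^{-1}\cD X),\label{eq:id1}\\
\big(\tr X^{-1}Y\big)'&=\tr(X^{-1}\cD Y)-\tr\big((\cD X)X^{-1}YX^{-1}\big).\label{eq:id2}
\end{align}
Identity \eqref{eq:id1} gives the equality in \eqref{eq:det}. The matrix $Z^{1/2}S_iZ^{1/2}$ lies between $0$ and $I$ for $i\in G$, so it dominates its square. Hence $S_iZS_i\le S_i$, and $\tr(ZU)\le a$.

Apply \eqref{eq:id2} with $X=\Sigma$ and $Y=W$. Dropping the nonpositive term $-\tr(Q_GZWZ)$, we get
\begin{equation}\label{eq:ZW}
(\tr ZW)'\le\norm{Q_1}\tr Z-\eta_1-\eta_G .
\end{equation}
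The choice $Y=I$, for which $\cD Y=-\Ab-\Ab\tp$, gives
\[
(\tr Z)'=-2\tr(AZ)-2\tr(H_1WZ)-\tr(ZQ_GZ)+\sum_{i\in G}\big[2\tr(H_iS_iZ)-\tr(ZS_iH_iS_iZ)\big].
\]
The $i$th bracket equals $\tr H_i-\norm{H_i^{1/2}(I-S_iZ)}_F^2$, so the sum is at most $h$. Also $|\tr(AZ)|\le\norm A\tr Z$, and by the Cauchy--Schwarz inequality
\[
2|\tr(H_1WZ)|\le2\sqrt{\eta_1\tr(H_1Z)}\le\tfrac12\eta_1+2\norm{H_1}\tr Z .
\]
Adding \eqref{eq:ZW} proves \eqref{eq:phi}.

Since $\tr Z\le\phi$, the left side $\psi$ of \eqref{eq:int} satisfies $\psi'\le c\psi+h$. This gives \eqref{eq:int}. The bounds $\tr Z\le\Phi$ and $\tr(Z^{1/2}WZ^{1/2})\le\Phi$ give the first two inequalities in \eqref{eq:reduce}. The third follows from the first.
\end{proof}

So far nothing has been assumed about the input matrices. They enter through the next lemma.

\begin{lemma}\label{lem:match}
If $\Sigma>0$ and $0\le H_0\le\kappa H_i$ for all $i\in G$, then $\tr(H_0W)\le k\eta_G$, where $k=(M-1)\kappa$.
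\end{lemma}
\begin{proof}
For every vector $v$,
\[
\norm{H_0^{1/2}\Sigma v}^2\le(M-1)\sum_{i\in G}\norm{H_0^{1/2}S_iv}^2\le k\,v\tp Uv .
\]
Thus $H_0\le kZUZ$. Take the trace against $W\ge0$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider an AAO game with nondegenerate weights, and suppose that for some constant $\kappa\ge0$
\begin{equation}\label{eq:match}
H_1\le\kappa H_i\quad\text{on }[t_0,t_f],\qquad i\in G .
\end{equation}
Then \eqref{eq:ric} has a unique solution on $[t_0,t_f]$. If $\sum_{i\in G}S_{if}>0$, this solution satisfies \eqref{eq:reduce} and, with $k=(M-1)\kappa$,
\begin{equation}\label{eq:bound}
\ln\det\Sigma(\tau)\le\ln\det\Sigma(0)+2nT\sup\norm A+\big(T\sup\norm{Q_G}+2k\big)\Phi .
\end{equation}
\end{theorem}
\begin{proof}
Suppose first that $\Sigma(0)>0$. Lemma \ref{lem:match} gives $b\le k\eta_G$. By \eqref{eq:det},
\begin{equation}\label{eq:det2}
(\ln\det\Sigma)'\le2\tr A+\norm{Q_G}\phi+2k\eta_G-a .
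\end{equation}
Integrating and using \eqref{eq:int} gives \eqref{eq:bound}. By \eqref{eq:reduce}, $\Sigma$ and $W$ are bounded. So is each $S_i$, $i\in G$, because $0\le S_i\le\Sigma$. The maximal solution therefore covers the horizon.

In general, the solution exists up to some small $\tau_0>0$, and $\Sigma(\tau_0)>0$ by Lemma \ref{lem:sign}(c). Apply the first case on $[\tau_0,T]$ with the terminal weights $S_i(\tau_0)$.
\end{proof}

\begin{remark}
We note the following.
\begin{enumerate}
\item Theorem \ref{thm:main} contains \cite[Corollary 2.1]{tsq}, since \eqref{eq:old} implies \eqref{eq:nd} and \eqref{eq:match}. The hypothesis of \cite[Theorem 2]{tsq} asks that a quadratic map $\mathcal R_Q$ be positive semidefinite at all arguments with the AAO signs. Its value at $(-\lambda I,0,\dots,0)$ is $Q-\lambda^2H_1$, so that hypothesis, read literally, forces $B_1=0$. The proof there uses the inequality only along the solution, which is how the diagonal corollary is obtained.
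\item The mechanism is visible for $n=1$, $M=2$, $Q_1=Q_2=0$ and $S_2,W>0$. Then $(\ln(W/S_2))'=-a-b$. Effort by either player lowers the opponent's stake relative to the regulator's.
\item The absence of cross control weights in \eqref{eq:cost} matters. The scalar zero-sum game with $A=0$ and no running state cost leads to $S'=(H_1-H_2)S^2$. Its positive solutions escape when $H_1>H_2$.
\end{enumerate}
\end{remark}

\subsection{Necessity of the Range Condition}
An opponent with a direction of its own can force the solution to escape.

\begin{theorem}\label{thm:escape}
Consider an AAO game with constant data, $S_{1f}<0$ and $Q_1<0$. Let $v\neq0$ satisfy $B_i\tp v=0$ for every $i\in G$ with $(S_{if},Q_i)\ne(0,0)$. If \eqref{eq:ric} has a solution on $[t_0,t_f]$, then
\begin{equation}\label{eq:escape}
T\,v\tp\big(H_1+AQ_1^{-1}A\tp\big)v<-v\tp S_{1f}^{-1}v .
\end{equation}
\end{theorem}
\begin{proof}
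By Lemma \ref{lem:sign}, $W>0$ and $v\tp\Ab=v\tp A+v\tp H_1W$. With $p=W^{-1}v$, equation \eqref{eq:D} gives
\[
(v\tp W^{-1}v)'=-p\tp W'p=-v\tp H_1v-2v\tp Ap+p\tp Q_1p\le-v\tp H_1v-v\tp AQ_1^{-1}A\tp v .
\]
The last step maximizes over $p$. Integrate over $[0,T]$ and use $v\tp W(T)^{-1}v>0$.
\end{proof}

\begin{corollary}\label{cor:nash}
Fix constant matrices $A,B_i,R_i$ and times $t_0<t_f$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\ran B_1\subseteq\bigcap_{i\in G}\ran B_i$.
\item[(b)] Equations \eqref{eq:ric} are solvable on $[t_0,t_f]$ for all nondegenerate AAO state weights.
\item[(c)] They are solvable on $[t_0,t_f]$ for all constant AAO state weights with $S_{1f}<0$, $Q_1<0$, $\sum_{i=1}^MS_{if}>0$ and $\sum_{i=1}^MQ_i>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\ran H_i=\ran B_i$, (a) implies \eqref{eq:match} for some $\kappa$, and hence (b). Clearly (b) implies (c). If (a) fails, choose $j\in G$ and $v$ with $B_j\tp v=0$ and $B_1\tp v\ne0$. Take $S_{1f}=Q_1=-\lambda I$ and $S_{jf}=Q_j=2\lambda I$, and let all other state weights be zero. Then \eqref{eq:escape} becomes
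\begin{equation}\label{eq:lambda}
\lambda T\,v\tp H_1v<\norm v^2+T\norm{A\tp v}^2 ,
\end{equation}
which is false for large $\lambda$. So (c) fails.
\end{proof}

Thus (a) is the exact condition even within the class of weights allowed by \eqref{eq:old}.

\subsection{Decay of the System Trajectory}
The decay estimate in \cite[Theorem 3]{tsq} assumes the last two inequalities in \eqref{eq:old}. Its rate involves the largest eigenvalue of $\sum_iS_i$ over the horizon, and so may depend on the horizon. We obtain a fixed rate, without those inequalities, under the following assumption:
\begin{enumerate}
\item[(C)] The data are constant, $\ran B_1\subseteq\ran B_2=\dots=\ran B_M$, the pair $(A,B_2)$ is controllable, $\sum_{i\in G}S_{if}>0$, and $Q_G>0$.
\end{enumerate}
Under (C), Theorem \ref{thm:main} gives one solution for all $\tau\ge0$, which serves every horizon. Choose $\rho\ge1$ with $W(0)\le\rho\Sigma(0)$ and $-Q_1\le\rho Q_G$, and put $P=\rho\Sigma-W$. As in \cite[Lemma 3]{tsq}, \eqref{eq:D} and \eqref{eq:voc} give
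\begin{equation}\label{eq:P}
\cD P\ge\sum_{i=1}^MS_iH_iS_i,\qquad 0\le P\le\rho\Sigma .
\end{equation}
We first show that a large $\Sigma$ forces a large integral of $a$.

\begin{lemma}\label{lem:gram}
Assume (C), and let $\Gamma=\int_0^1e^{As}B_2B_2\tp e^{A\tp s}ds>0$. There is a constant $c_0$ such that
\[
\ln\big(1+\tr(\Gamma\Sigma(\tau))\big)\le c_0\int_\tau^{\tau+1}a(s)\,ds\qquad\text{for all }\tau\ge0 .
\]
\end{lemma}
\begin{proof}
Write $B_iR_i^{-1/2}=B_2C_i$ for $i=1,\dots,M$. Then $\Ab=A-B_2K$, where $K=\sum_iC_iR_i^{-1/2}B_i\tp S_i$. By the Cauchy--Schwarz inequality and \eqref{eq:P}, $K\tp K\le c_1\cD P$ with $c_1=\sum_i\norm{C_i}^2$. There is also a constant $c_2$ with $B_2B_2\tp\le c_2H_i$ for $i\in G$. Hence $\mu=\tr(B_2\tp\Sigma B_2)$ satisfies $\mu\le c_2a$.

Fix $\tau$ and let $s\ge\tau$. Applying \eqref{eq:voc} to $\Sigma$ and to $P$ gives
\[
\norm{\Sigma(\tau)^{1/2}\Psi(\tau,s)B_2}_F^2\le\mu(s),\qquad
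\int_\tau^s\norm{K(r)\Psi(r,s)B_2}_F^2\,dr\le c_1\rho\,\mu(s).
\]
Differentiating $e^{A(r-\tau)}\Psi(r,s)$ in $r$ and integrating, we find
\[
e^{A(s-\tau)}B_2=\Psi(\tau,s)B_2+\int_\tau^se^{A(r-\tau)}B_2\,K(r)\Psi(r,s)B_2\,dr .
\]
Let $f(s)=\norm{\Sigma(\tau)^{1/2}e^{A(s-\tau)}B_2}_F^2$. The last two displays imply
\[
f(s)\le\mu(s)\Big(1+\Big(c_1\rho\int_\tau^sf\Big)^{1/2}\Big)^2\le(1+c_1\rho)\,c_2\,a(s)\Big(1+\int_\tau^sf\Big).
\]
Divide by $1+\int_\tau^sf$ and integrate over $[\tau,\tau+1]$. The claim follows because $\int_\tau^{\tau+1}f=\tr(\Gamma\Sigma(\tau))$.
\end{proof}

\begin{theorem}\label{thm:decay}
For an AAO game satisfying (C), the solution of \eqref{eq:ric} is bounded uniformly in the horizon. Moreover, there are constants $C,\omega>0$, independent of $t_0$, $t_f$ and $x_0$, such that the Nash trajectory satisfies
\begin{equation}\label{eq:decay}
\norm{x(t)}\le Ce^{-\omega(t-t_0)}\norm{x_0},\qquad t_0\le t\le t_f .
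\end{equation}
\end{theorem}
\begin{proof}
Let $q>0$ be the smallest eigenvalue of $Q_G$. By \eqref{eq:phi} and \eqref{eq:P},
\[
\phi'\le c\tr Z+h-\frac qn(\tr Z)^2,\qquad \tr Z\ge\phi-n\rho .
\]
So $\phi'<0$ whenever $\phi$ is large, and $\phi\le\bar\phi$ for some constant $\bar\phi$ and all $\tau\ge0$.

Put $E=\ln\det\Sigma+2k\phi$, with $k$ as in Theorem \ref{thm:main}. By \eqref{eq:phi} and \eqref{eq:det2}, $E'\le c_3-a$ for a constant $c_3>0$. Let $j\ge0$ be an integer. If $\int_j^{j+1}a\ge c_3$, then $E(j+1)\le E(j)$. Otherwise Lemma \ref{lem:gram} bounds $\Sigma(j)$, so $E(j)\le c_4$ with $c_4$ independent of $j$, and $E(j+1)\le c_3+c_4$. By induction $E(j)\le\max\{E(0),c_3+c_4\}$ for all $j$. Since $E'\le c_3$, the function $E$ is bounded above on $[0,\infty)$.

Hence $\det\Sigma$ is bounded. As $\Sigma\ge\bar\phi^{-1}I$, we get $\Sigma\le\bar\sigma I$ for a constant $\bar\sigma$, and $W\le\rho\bar\sigma I$. Finally, along $\dot x=\Ab x$,
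\[
\frac d{dt}\,x\tp\Sigma x=-x\tp(Q_G+U)x\le-\frac q{\bar\sigma}\,x\tp\Sigma x .
\]
This gives \eqref{eq:decay} with $C=(\bar\phi\bar\sigma)^{1/2}$ and $\omega=q/(2\bar\sigma)$.
\end{proof}

\section{Range Conditions for the Two Options of the Group}\label{sec:options}
In the Team-Nash option of \cite{tsq}, the group jointly minimizes $\sum_{i\in G}\alpha_iJ_i$ for fixed $\alpha_i>0$ with sum one. The result is a two-player AAO game. The team has state weights $\sum_{i\in G}\alpha_iS_{if}$ and $\sum_{i\in G}\alpha_iQ_i$, and
\[
B_{\rm tm}=[B_2\ \cdots\ B_M],\qquad H_{\rm tm}=\sum_{i\in G}\alpha_i^{-1}H_i .
\]
Cooperation therefore replaces the intersection in Corollary \ref{cor:nash} by a sum.

\begin{corollary}\label{cor:team}
Fix constant $A,B_i,R_i,\alpha_i$ and times $t_0<t_f$. The Team-Nash Riccati equations are solvable on $[t_0,t_f]$ for all nondegenerate AAO state weights if and only if
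\begin{equation}\label{eq:sum}
\ran B_1\subseteq\ran B_2+\dots+\ran B_M .
\end{equation}
If \eqref{eq:sum} holds, $(A,B_{\rm tm})$ is controllable, and the weights are constant with $\sum_{i\in G}S_{if}>0$ and $Q_G>0$, then the Team-Nash trajectory satisfies \eqref{eq:decay}. If \eqref{eq:sum} fails, then for $S_{1f}=Q_1=-\lambda I$ with $\lambda$ large, neither the Nash nor the Team-Nash equations are solvable on $[t_0,t_f]$, whatever the constant weights of the group.
\end{corollary}
\begin{proof}
The right side of \eqref{eq:sum} is $\ran H_{\rm tm}$. Positive factors $\alpha_i$ do not affect the definiteness of a sum of positive semidefinite matrices. So under \eqref{eq:sum}, Theorems \ref{thm:main} and \ref{thm:decay} apply to the two-player game. If \eqref{eq:sum} fails, take $v$ with $B_{\rm tm}\tp v=0$ and $B_1\tp v\ne0$. By Theorem \ref{thm:escape}, solvability of either system requires \eqref{eq:lambda}.
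\end{proof}

A non-cooperating group can also make use of \eqref{eq:sum}, at the price of a condition on the running weights. The next theorem includes Theorem \ref{thm:main} as the case $\gamma_i=0$.

\begin{theorem}\label{thm:mixed}
Consider an AAO game with nondegenerate weights. Suppose there are constants $\kappa,\gamma_i\ge0$ and a matrix function $H_0$ such that, on $[t_0,t_f]$,
\[
H_1\le H_0+\sum_{i\in G}\gamma_iH_i,\qquad 0\le H_0\le\kappa H_i,\qquad Q_i+\gamma_iQ_1\ge0\qquad(i\in G).
\]
Suppose also that $S_{if}+Q_{if}>0$ whenever $\gamma_i>0$. Then \eqref{eq:ric} has a unique solution on $[t_0,t_f]$.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

For constant data satisfying \eqref{eq:sum}, one can take $H_0=0$ and all $\gamma_i$ equal to some $\gamma$. If $S_{if}>0$ for $i\in G$, the Nash strategies then exist on every horizon as soon as $-\gamma Q_1\le Q_i$ for $i\in G$. This always holds when $Q_1=0$. No bound on $S_{1f}$ is needed.

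\section{Illustrative Examples}\label{sec:ex}
\subsection{Three Pursuers and One Evader}
The planar game in \cite[Section IV]{tsq} has $A=0$, $B_1=\mathbf 1_3\otimes I_2$, $R_1=I_2$, and $B_i=-\mathbf e_{i-1}\otimes I_2$, $R_i=150I_2$ for $i=2,3,4$. The pursuers' state weights are positive definite, and the first inequality in \eqref{eq:old} fails.

Here $B_{\rm tm}=-I_6$, so Corollary \ref{cor:team} applies. The Team-Nash strategies exist on every horizon. For each initial state and each positive capture radius, capture occurs on all sufficiently long horizons. This accounts for the capture at $t_f=18$ observed by simulation in \cite{tsq}, in a case outside the decay theorem of that paper. The same conclusions hold for any constant AAO weights of the evader and any $R_1>0$.

For non-cooperating pursuers we have $H_1\le3I_6=450(H_2+H_3+H_4)$. Theorem \ref{thm:mixed} gives existence on every horizon, for every $S_{1f}\le0$, when $-450Q_1\le Q_i$ for $i=2,3,4$. It does not cover the value $Q_1=-6I_6$ simulated in \cite{tsq}.

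\subsection{Finite Escape Caused by Additional Members}
The proof of Corollary \ref{cor:nash} gives zero weights to all but one member of the group. One might hope that \eqref{eq:sum} suffices for the Nash option when all weights are definite. It does not.

\begin{proposition}\label{prop:ex}
Let $n=2$, $M=4$, $R_i=1$, $B_1=B_2=\mathbf e_1$, $B_3=B_4=\mathbf e_2$, and
\[
A=-\tfrac{47}6\,\mathbf e_1\mathbf e_2\tp,\qquad Q_i=q_iI,\qquad(q_1,q_2,q_3,q_4)=\big(-\tfrac{1197}{16},\tfrac7{720},1,1\big).
\]
There are $t_f>0$, $S_{1f}<0$ and $S_{2f},S_{3f},S_{4f}>0$ for which the solution of \eqref{eq:ric} exists on $(0,t_f]$ and is unbounded as $t\downarrow0$.
\end{proposition}
\begin{proof}
In this proof matrices are functions of $t>0$. Put $D=\diag(t^{-1/2},t^{1/2})$, $\delta_1=\delta_2=0$, $\delta_3=\delta_4=1$, and substitute $S_i=t^{-2\delta_i}DX_iD$. Since $tDAD^{-1}=A$ and $DH_iD=t^{2\delta_i-1}H_i$, the differential equations in \eqref{eq:ric} become
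\begin{equation}\label{eq:X}
-t\dot X_i=(F-\delta_iI)\tp X_i+X_i(F-\delta_iI)+X_iH_iX_i+q_it^{2\delta_i}\diag(t^2,1),
\end{equation}
where $F=A+\diag(-\frac12,\frac12)-\sum_jH_jX_j$. Along closed-loop trajectories, $y=Dx$ satisfies $t\dot y=Fy$. The right sides of \eqref{eq:X} are polynomials in $X$ and $t^2$. Substitution shows that they vanish at $t=0$ and
\begin{gather*}
X_1^*=-\frac{19}{12}\begin{bmatrix}6&-3\\-3&5\end{bmatrix},\qquad
X_2^*=\frac1{60}\begin{bmatrix}30&-35\\-35&41\end{bmatrix},\\
X_3^*=\frac1{12}\begin{bmatrix}25&-30\\-30&36\end{bmatrix},\qquad
X_4^*=\frac13\begin{bmatrix}10&-15\\-15&24\end{bmatrix},\qquad\text{for which}\quad
F=F_*=\frac12\begin{bmatrix}17&-24\\15&-21\end{bmatrix}.
\end{gather*}
Note that $X_1^*<0$ and that $F_*$ has eigenvalues $-\frac12$ and $-\frac32$.

Take $\theta=-\ln t$ as the independent variable and append the equation $dt/d\theta=-t$. We obtain an autonomous polynomial system with equilibrium $(X^*,0)$. The $t$-axis is an eigendirection of its linearization, with eigenvalue $-1$. We use the stable manifold theorem \cite{kelley}: any equilibrium of a smooth vector field, hyperbolic or not, lies on a local $C^1$ manifold whose points converge to it in forward time, and whose tangent space there is the generalized eigenspace of the eigenvalues with negative real part. In our case this tangent space contains the $t$-axis, so the manifold contains a point with $t>0$. Hence \eqref{eq:X} has a solution for small $t>0$ with $X_i(t)\to X_i^*$ as $t\downarrow0$. The $(1,1)$ entry of $S_1(t)$ is asymptotic to $-19/(2t)$, and so is unbounded.

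It remains to check the signs. Choose $L>0$ with $F_*\tp L+LF_*<0$. There are $\varepsilon,t_1>0$ such that $F\tp L+LF\le-\varepsilon L$ and $-X_1\ge\varepsilon L$ on $(0,t_1]$. On this interval $S_1<0$, and every closed-loop trajectory satisfies
\[
x(t)\tp W(t)x(t)\ge\varepsilon\,y(t)\tp Ly(t)\ge\varepsilon(t_1/t)^\varepsilon\,y(t_1)\tp Ly(t_1).
\]
For $i\in G$ let $\beta_i=q_i/|q_1|$. By \eqref{eq:D}, $\cD(S_i-\beta_iW)\ge0$, so $x\tp(S_i-\beta_iW)x$ is nonincreasing in $t$. Therefore
\[
x(t)\tp S_i(t)x(t)\ge\big(C_1t^{-\varepsilon}-C_2\big)\norm{x(t_1)}^2,\qquad0<t\le t_1,
\]
with $C_1,C_2>0$ independent of the trajectory. Thus $S_i(t)>0$ for all $i\in G$ and all small $t$. Take such a time as $t_f$, and set $S_{if}=S_i(t_f)$ for $i=1,\dots,4$.
\end{proof}

Without players 3 and 4, this game is solvable on every horizon by Theorem \ref{thm:main}. Its Team-Nash version is also solvable on every horizon, by Corollary \ref{cor:team}. The escape is caused by two further members who share the aim of player 2 but do not cooperate.

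\section{Conclusion}\label{sec:concl}
For constant AAO games without cross control weights, solvability of the Riccati equations for all nondegenerate weights depends only on the input ranges. The opponent's range must lie in the intersection of the members' ranges for the Nash option, and in their sum for the Team-Nash option. Under the sum condition, a controllable team with positive definite weights also drives the state to the origin at a rate independent of the horizon. For a non-cooperating group that satisfies only the sum condition, solvability depends on the weights. Theorem \ref{thm:mixed} gives a sufficient condition in that case and Proposition \ref{prop:ex} shows that definiteness alone is not enough, but we have not determined the exact set of admissible weights.

\appendices
\section{Proof of Theorem \ref{thm:mixed}}
By Lemma \ref{lem:sign}(c), after restarting at a small positive time-to-go we may assume that $\Sigma(0)>0$, and that $S_i(0)>0$ whenever $\gamma_i>0$. These matrices then stay positive definite. By \eqref{eq:reduce}, it suffices to bound $\ln\det\Sigma$ from above. Fix $\gamma>0$ with $\gamma\ge\gamma_i$ for all $i\in G$.

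We first isolate the opponent's terminal weight. Let $Y\ge0$ solve $\cD Y=0$, $Y(0)=W(0)$. For $i\in G$, the matrix $S_i+\gamma_i(Y-W)$ is positive semidefinite at $\tau=0$, and
\[
\cD\big(S_i+\gamma_i(Y-W)\big)=Q_i+\gamma_iQ_1+S_iH_iS_i+\gamma_iWH_1W\ge0 .
\]
Hence
\begin{equation}\label{eq:A1}
\gamma_iW\le S_i+\gamma_iY .
\end{equation}
Integrating \eqref{eq:id2} with $X=\Sigma$, and with $X=S_i$ when $\gamma_i>0$, gives
\begin{equation}\label{eq:A2}
\int_0^\tau\tr(UZYZ)\le\tr\big(Z(0)W(0)\big),\qquad\int_0^\tau\tr(H_iY)\le\tr\big(S_i(0)^{-1}W(0)\big).
\end{equation}

Next, let $V=W-W(W+\Sigma/\gamma)^{-1}W$ be the parallel sum \cite{ad} of $W$ and $\Sigma/\gamma$. Completing the square shows that
\[
v\tp Vv=\min_z\big[(v-z)\tp W(v-z)+\gamma^{-1}z\tp\Sigma z\big].
\]
Thus $0\le V\le W$. Also $W\le V+\gamma WZW$, because $(W+\Sigma/\gamma)^{-1}\le\gamma Z$. Choose $z=\frac12ZS_iv$ in the minimum. Using \eqref{eq:A1}, $S_i\le\Sigma$ and $\gamma_i\le\gamma$, we get
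\[
\gamma_iv\tp Vv\le v\tp S_iv-2v\tp S_iz+2z\tp\Sigma z+2\gamma_iv\tp Yv+2\gamma z\tp Yz ,
\]
that is,
\begin{equation}\label{eq:A3}
\gamma_iV\le S_i-\tfrac12S_iZS_i+2\gamma_iY+\tfrac\gamma2S_iZYZS_i .
\end{equation}
The bound on $H_1$, Lemma \ref{lem:match} and \eqref{eq:A3} now yield
\begin{align*}
b&\le\gamma\eta_1+\tr(H_1V)\le\gamma\eta_1+\tr(H_0W)+\sum_{i\in G}\gamma_i\tr(H_iV)\\
&\le\gamma\eta_1+k\eta_G+a-\tfrac12\tr(ZU)+2\sum_{i\in G}\gamma_i\tr(H_iY)+\tfrac\gamma2\tr(UZYZ).
\end{align*}
When this is inserted in \eqref{eq:det}, the terms $a$ and $\tr(ZU)$ cancel:
\[
(\ln\det\Sigma)'\le2\tr A+\norm{Q_G}\Phi+2\gamma\eta_1+2k\eta_G+4\sum_{i\in G}\gamma_i\tr(H_iY)+\gamma\tr(UZYZ).
\]
By \eqref{eq:int} and \eqref{eq:A2}, the integral of the right side over $[0,\tau]$ is bounded uniformly on the interval of existence. Hence $\det\Sigma$ is bounded, and the solution covers $[t_0,t_f]$.\hfill$\square$

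\end{document}
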